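\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\CH}{\dist_{\mathrm{CH}}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}
\title{Dynamic Chamfer Distance Without a Nearest Neighbor Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chamfer distance $\CH(A,B)=\sum_{a\in A}\min_{b\in B}\dist(a,b)$ between two sets of at most $n$ points in $\mathbb{R}^d$ can be $(1+\epsilon)$-approximated in near-linear time. The known dynamic algorithm relies on approximate nearest neighbor search, and in high dimensions it needs $n^{1-O(\epsilon)}$ time per update to reach this accuracy. We determine when that cost can be avoided.

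For the $\ell_1$, $\ell_2$ and squared Euclidean distances, we maintain a $(1+\epsilon)$-approximation through any $T$ insertions and deletions, against an adaptive adversary, in total time $\Ot(dT/\epsilon+dn(1+V)/\epsilon^2)$. Here $V$ is the sum of the relative changes of the Chamfer distance. This gives $\Ot(d/\epsilon^2)$ amortized update time, on arbitrary data, for monotone update sequences, for randomly ordered sliding windows of size $\Omega(n)$, and for adversarial batches of $\Omega(n)$ updates applied in random order. Under the Strong Exponential Time Hypothesis (SETH), neither $T/\epsilon$ nor $nV$ can be improved by a polynomial factor. We also obtain a dichotomy: of the sixteen ways to permit insertions and deletions in $A$ and in $B$, seven admit polylogarithmic amortized update time, and nine require almost linear time.
\end{abstract}

\section{Introduction}

Let $A,B\subset\mathbb{R}^d$ be sets of at most $n$ points. The Chamfer distance from $A$ to $B$ is
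\[
\CH(A,B)=\sum_{a\in A}\min_{b\in B}\dist(a,b).
\]
We take $\dist(a,b)=\|a-b\|_p^z$, where $p\in\{1,2\}$ and $z\ge1$ is a fixed integer. This quantity is a standard loss function for point clouds. If $B$ is viewed as a set of centers, it is also the $k$-median cost ($z=1$) or the $k$-means cost ($p=z=2$) of $B$ on $A$.

Bakshi, Indyk, Jayaram, Silwal and Waingarten~\cite{BIJSW} showed that this sum of nearest neighbor distances is much easier to approximate than its terms. For $z=1$ they compute a $(1+\epsilon)$-approximation in $\Ot(dn/\epsilon^2)$ time, whereas approximating all the terms takes almost quadratic time under SETH~\cite{Rub}. Goranci, Jiang, Kiss, Szilagyi and Yang~\cite{GJKSY} introduced the dynamic problem, in which points are inserted into and deleted from both sets. They reduce each estimate to $\Ot(\epsilon^{-2})$ calls to an approximate nearest neighbor (NN) oracle. This is very efficient in low dimensions. In high dimensions, however, the known oracles with accuracy $1+\epsilon$ take $n^{1-O(\epsilon)}$ time per operation~\cite{AR}, so the advantage of the sum over its terms is lost.

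For unrestricted updates the loss is unavoidable, because $\CH(\{q\},B)$ is the answer to an NN query. But a sequence that simulates NN queries in this way replaces the whole value of the sum at every step. We therefore ask: \emph{Which update sequences actually require nearest neighbor search?}

Our answer uses a single parameter. Let $f_t$ be the Chamfer distance after $t$ updates. Adapting a notion of Felber and Ostrovsky~\cite{FO}, define the \emph{variability} of a sequence of $T$ updates by
\[
V=\sum_{t=1}^{T}v_t,\qquad v_t=\frac{|f_t-f_{t-1}|}{\max\{f_t,f_{t-1}\}}\in[0,1],
\]
where $0/0=0$. We show that one static computation per unit of variability, plus $\Ot(d/\epsilon)$ time per update, suffices to keep the estimate correct at all times. As in~\cite{GJKSY}, the aspect ratio is polynomially bounded; Section~\ref{sec:prelim} gives the model.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a randomized algorithm that supports insertions and deletions in $A$ and in $B$, and outputs an estimate after each update. With high probability, even against an adaptive adversary, every output is a $(1+\epsilon)$-approximation to $\CH(A,B)$, and the total time for preprocessing and $T$ updates of variability $V$ is
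\[
\Ot\!\left(\frac{dT}{\epsilon}+\frac{dn(1+V)}{\epsilon^2}\right).
\]
The algorithm does not need to know $V$.
\end{theorem}

A single update to $B$ can change all the terms of the sum. Nevertheless, mild conditions on the \emph{order} of the updates force $V$ to be small, whatever the points are. Section~\ref{sec:var} gives the following consequences. The amortized bounds exclude $\Ot(dn/\epsilon^2)$ preprocessing time.

\begin{itemize}
\item \textbf{Monotone updates.} Suppose that $A$ only grows and $B$ only shrinks, or the reverse. Either set may also be static. Then $V=O(\log n)$, and the entire sequence takes $\Ot(dn/\epsilon^2)$ time. Up to logarithmic factors, this is the cost of one run of the static algorithm.
\item \textbf{Sliding windows in random order.} Suppose that $B$ is a window of size $m$ over a randomly ordered dataset of at least $2m$ points, and $A$ is static or is another such window. Then the expected amortized update time is $\Ot(dn/(m\epsilon^2))$, which is $\Ot(d/\epsilon^2)$ for $m=\Omega(n)$.
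\item \textbf{Shuffled batches.} Suppose that an adversary chooses batches of $\Delta\le n$ updates of all kinds, and each batch is applied in random order. Then the expected amortized update time is $\Ot(dn/(\Delta\epsilon^2))$, with a correct estimate after every single update.
\end{itemize}

For monotone updates, and for $m,\Delta=\Omega(n)$, the best previous online bound that we know of in high dimensions is the $n^{1-O(\epsilon)}$ per update that follows from~\cite{GJKSY}.

Both terms in Theorem~\ref{thm:main} are needed. To state this, call a choice of permitted operations a \emph{regime}: each of $A$ and $B$ is static, insertion-only, deletion-only or fully dynamic. Seven of the sixteen regimes are monotone in the sense above.

\begin{theorem}\label{thm:lower}
Assume SETH for randomized algorithms. The following hold already for $d=\poly(\log n)$ and an oblivious adversary.
\begin{enumerate}
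\item[(i)] For every $\delta\in(0,1)$ there is a constant $\epsilon>0$ with the following property. For each $\gamma\in[\delta,1]$ and each of the nine non-monotone regimes, no algorithm maintains a $(1+\epsilon)$-approximation in total time $O(n^{1+\gamma-\delta})$ on all sequences with $V\le T\le 2n^\gamma$.
\item[(ii)] For the same $\delta,\epsilon,\gamma$, no algorithm maintains a $(1+\epsilon)$-approximation through $O(n)$ updates, given in shuffled batches of size $\Delta=\lceil n^{1-\gamma}\rceil$, in expected total time $O(n^{2-\delta}/\Delta)$.
\item[(iii)] There are no constants $\delta\in(0,1)$ and $C\ge1$ for which the time in Theorem~\ref{thm:main} can be replaced by $O\big(d^C(T/\epsilon^{1-\delta}+(n/\epsilon)^C(1+V))\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and Table~\ref{tab:regimes} shows the resulting dichotomy. For example, inserting into both sets is hard, while inserting into one and deleting from the other is easy. The regime with $A$ static and $B$ fully dynamic, which is the default in the experiments of~\cite{GJKSY}, is hard in the worst case.

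\begin{table}[H]
\centering
\caption{Total time for $O(n)$ updates when $d=\poly(\log n)$. An entry $\Ot(n)$ holds for every constant $\epsilon$. An entry $n^{2-\delta}$ is a lower bound under SETH, for every $\delta>0$ and small enough constant $\epsilon=\epsilon(\delta)$.}
\label{tab:regimes}
\begin{tabular}{lcccc}
\toprule
 & $B$ static & $B$ insertion-only & $B$ deletion-only & $B$ fully dynamic\\
\midrule
$A$ static & $\Ot(n)$ & $\Ot(n)$ & $\Ot(n)$ & $n^{2-\delta}$\\
$A$ insertion-only & $\Ot(n)$ & $n^{2-\delta}$ & $\Ot(n)$ & $n^{2-\delta}$\\
$A$ deletion-only & $\Ot(n)$ & $\Ot(n)$ & $n^{2-\delta}$ & $n^{2-\delta}$\\
$A$ fully dynamic & $n^{2-\delta}$ & $n^{2-\delta}$ & $n^{2-\delta}$ & $n^{2-\delta}$\\
\bottomrule
\end{tabular}
\end{table}

Our bounds are amortized, while those of~\cite{GJKSY} are worst-case, and their algorithm remains the faster one when $V=\Theta(T)$. The factor $\epsilon^{-2}$ in our second term matches the static bounds of~\cite{BIJSW,FI,FW}; we do not prove that it is necessary.

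\subsection{Technical Contribution}

If a monotone sequence were known in advance, we could binary search over time with the static algorithm. Online, the difficulty is to \emph{notice} that the sum has moved by an $\epsilon$ fraction. A fresh sample from $A$ would reveal this, but each sampled point costs an NN query. On the other hand, once we have scanned $B$ for a point $a$, keeping its exact distance to $B$ costs only $\Ot(d)$ per update. So we want an importance sample that rarely acquires new points.

Consider the vector of all nearest neighbor distances. Any one update moves all its coordinates in the same direction. Hence the $\ell_1$ distance traveled by this vector equals the total movement of its sum, which is what $V$ measures. We give each $a\in A$ a random threshold and sample $a$ whenever its distance is at least the threshold. The number of points that ever enter the sample is then controlled by the distance traveled.

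We must also find these points without knowing their distances. A quad-tree estimate of a distance can change when the true distance does not, and such changes cannot be charged to $V$. We use instead a filter with a two-sided guarantee that holds at all times. It reports every point above its threshold, and no point that is below its threshold by more than a polylogarithmic factor. Its false positives are then charged to the true distances as well.

Publishing estimates from a long-lived sample would expose the sample to the adversary. We therefore use each sample only as an \emph{alarm}, which is silent until the distance vector has moved by a prescribed amount and is then discarded. We run alarms for relative movements $2^{-\ell}$, down to about $\epsilon$. The alarm on level $\ell$ rings $O(2^\ell V)$ times. Each time, the silence of level $\ell-1$ certifies that the current distance vector is close to that of a stored snapshot. The difference between the two sums can then be estimated from $\Ot(2^{-\ell}/\epsilon^2)$ fresh samples. So each level makes $\Ot(V/\epsilon^2)$ scans of $B$ in total.

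\subsection{Related Work}

The closest work is~\cite{GJKSY}. Like it, we build on the idea of~\cite{BIJSW} that crude distances are enough to decide which points deserve an accurate computation. We also take from~\cite{GJKSY} the idea of representing crude distances implicitly, through counters in grid cells. Feng and Indyk~\cite{FI} improved the logarithmic factor of the static algorithm for $\ell_1$. Feng and Woodruff~\cite{FW} treat $\ell_p$ for $1<p\le2$, and study the space needed to produce one estimate at the end of a turnstile stream.

Several of our tools come from other settings. Variability was introduced in~\cite{FO}, with a slightly different normalization, to bound communication in distributed counting. Sampling several weight vectors with shared random thresholds is known as coordinated sampling. Its size is governed by the coordinatewise maximum of the vectors; see Cohen~\cite{Coh}, and~\cite{CCK} for its use with clustering costs. Discarding randomness once it has affected an output is the sketch switching method of~\cite{BJWY}. Our hierarchy of levels adapts the difference estimators of Woodruff and Zhou~\cite{WZ}. In our setting the weights are implicit, one update can change all of them, and evaluating any one of them costs a scan of $B$. Our lower bounds are reductions from Rubinstein's hardness theorem for approximate closest pair~\cite{Rub}.

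\section{Preliminaries}\label{sec:prelim}

Points lie in $\{0,\dots,U\}^d$, and $U,d,T,1/\epsilon$ are bounded by a known polynomial in $n$. Thus every nonzero value of $\dist$ lies in $[1,\Phi]$ for some $\Phi=\poly(n)$. We write $A_t,B_t$ for the sets after $t$ updates. They may intersect, and $B_t$ is never empty. We work on a real RAM that can round numbers and draw uniform and Gaussian variables. An \emph{adaptive adversary} may choose each update as a function of all previous outputs.

A number $h$ is a \emph{$(1+\epsilon)$-approximation} to $f$ if $|h-f|\le\epsilon f$. Rescaling $h$ and $\epsilon$ gives the one-sided convention of~\cite{GJKSY}. The notation $\Ot$ hides factors $\poly(\log n)$. High probability means probability at least $1-n^{-C}$, for any constant $C$ fixed in advance. Throughout, $\lambda$ is a sufficiently large constant multiple of $\log n$.

\begin{definition}[Profile]
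The \emph{profile} at time $t$ is the vector $w_t$, indexed by $\{0,\dots,U\}^d$, with $w_t(a)=\min_{b\in B_t}\dist(a,b)$ for $a\in A_t$ and $w_t(a)=0$ otherwise. Thus $f_t=\|w_t\|_1$. The \emph{path length} between times $s\le t$ is $\Lambda(s,t)=\sum_{s<\tau\le t}\|w_\tau-w_{\tau-1}\|_1$.
\end{definition}

\begin{lemma}[Movement implies variability]\label{lem:move}
Let $0<R\le F$. If $f_s\le2F$ and $\Lambda(s,t)\ge R/4$, then $\sum_{s<\tau\le t}v_\tau\ge R/(13F)$.
\end{lemma}

\begin{proof}
An insertion into $A$ or a deletion from $B$ decreases no coordinate of the profile. The other two kinds of update increase none. Hence $\|w_\tau-w_{\tau-1}\|_1=|f_\tau-f_{\tau-1}|$ for every $\tau$. Write $\Lambda=\Lambda(s,t)$. Then $f_\tau\le2F+\Lambda$ for $s\le\tau\le t$, so
\[
\sum_{s<\tau\le t}v_\tau\ \ge\ \frac{\Lambda}{2F+\Lambda}\ \ge\ \frac{R}{8F+R}\ \ge\ \frac{R}{13F}.\qedhere
\]
\end{proof}

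\begin{definition}[Coordinated rounding]
Give each point $a$ an independent \emph{label} $u_a$, uniform in $(0,1]$. For a \emph{step} $\theta>0$, the \emph{rounding} of a nonnegative vector $w$ is the integer vector $\rho$ with
\[
\rho(a)=\big|\{i\in\mathbb{Z}_{\ge0}:(u_a+i)\theta\le w(a)\}\big|.
\]
In particular, $\rho(a)>0$ if and only if $w(a)\ge u_a\theta$.
\end{definition}

Our procedures draw each label when it is first needed and keep it in a dictionary.

\begin{lemma}[Rounding error]\label{lem:round}
Fix nonnegative vectors $w,w'$, a step $\theta$ and $\eta\in(0,1]$. Let $\rho,\rho'$ be their roundings with the same labels. With high probability:
\begin{enumerate}
\item[(i)] the numbers $\theta(\|\rho'\|_1-\|\rho\|_1)$ and $\theta\|\rho'-\rho\|_1$ differ from $\|w'\|_1-\|w\|_1$ and $\|w'-w\|_1$, respectively, by at most $\eta\|w'-w\|_1+\lambda\theta/\eta$;
\item[(ii)] at most $2\|w\|_1/\theta+\lambda$ points satisfy $u_a\theta\le w(a)$.
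\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_a=|w'(a)-w(a)|$ and $x=\sum_ax_a$. The variable $N_a=|\rho'(a)-\rho(a)|$ counts the points of a randomly shifted lattice of spacing $\theta$ in a half-open interval of length $x_a$. It equals $\lfloor x_a/\theta\rfloor$ or $\lceil x_a/\theta\rceil$, and has mean $x_a/\theta$. So the variables $\theta N_a-x_a$ are independent, centered and bounded by $\theta$ in absolute value, with variance at most $\theta x_a$.

Both errors in (i) are sums of these variables with fixed signs. By Bernstein's inequality, each has absolute value at most $\sqrt{\lambda\theta x}+\lambda\theta/3$, except with probability $2e^{-\lambda/2}$. Since $\sqrt{\lambda\theta x}\le\eta x+\lambda\theta/(4\eta)$, part (i) follows. For (ii), apply (i) to the pair $0,w$ with $\eta=1$.
\end{proof}

\subsection{Dynamic Threshold Filter}

The next structure reports the points of $A$ that are far from $B$. It combines a Gaussian projection with the familiar family of $k+1$ diagonally shifted grids in $\mathbb{R}^k$; see, for example,~\cite{Chan}.

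\begin{lemma}[Threshold filter]\label{lem:filter}
There are $K=\poly(\log n)$ and a data structure with the following properties. Each point $a$ comes with a threshold $r_a>0$ when it is placed in $A$. The structure is built in $\Ot(dn)$ time and handles each update in $\Ot(d)$ time. It maintains a set $S_t\subseteq A_t$, whose elements can be listed in $O(1)$ time each. If the updates and thresholds are independent of its random choices, then with high probability, at all times,
\[
\{a\in A_t:w_t(a)\ge r_a\}\ \subseteq\ S_t\ \subseteq\ \{a\in A_t:w_t(a)\ge r_a/K\}.
\]
\end{lemma}

\begin{proof}
\emph{Projection.} For $p=2$, let $\sigma(a,b)=\|a-b\|_2$ and $y=z$. For $p=1$, let $\sigma(a,b)=\|a-b\|_1^{1/2}$ and $y=2z$. In both cases $\dist=\sigma^y$. We use a random map $g$ into $\mathbb{R}^k$, with $k=\Theta(\log n)$, such that the coordinates of $g(a)-g(b)$ are independent centered Gaussians of variance $\sigma(a,b)^2$.

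For $p=2$, take a Gaussian matrix. For $p=1$, take $g_i(a)=\sum_{j=1}^dW_{ij}(a_j)$, where the $W_{ij}$ are independent standard Brownian motions. We sample these lazily and store the known values in search trees. By the Markov property, a new value is a Gaussian whose parameters depend only on the stored predecessor and successor. In both cases $g$ is evaluated in $\Ot(d)$ time. For a fixed pair of points, the inequalities
\begin{equation}\label{eq:embed}
\sigma(a,b)/2\ \le\ \|g(a)-g(b)\|_\infty\ \le\ k\,\sigma(a,b)
\end{equation}
fail with probability at most $2^{-k}+2ke^{-k^2/2}$. So with high probability they hold for all pairs of points that ever occur. Assume that they do.

\emph{Grids.} For each integer $0\le j\le\log_2\Phi$, take $k+1$ grids of half-open cubes of side $s_j=2^{j-1}$. Grid $i\in\{0,\dots,k\}$ is shifted by $is_j/(k+1)$ in every coordinate. Along any one axis, the boundaries of these grids together have spacing $s_j/(k+1)$. Hence each coordinate of a point is closer than $s_j/(2k+2)$ to a boundary in at most one grid. As there are only $k$ coordinates, in some grid the point is at distance at least $s_j/(2k+2)$ from all boundaries.

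Points $a\in A$ with $r_a>\Phi$ are never reported. For any other $a\in A$, let $j\ge0$ be the largest integer with $2^{jy}\le\max\{1,r_a\}$. Choose a grid of side $s_j$ in which $g(a)$ is far from the boundaries in the above sense, and call the cell containing $g(a)$ the \emph{home} of $a$. Each $b\in B$ \emph{marks} the cell containing $g(b)$ in every grid of every side length. Let $S_t$ be the set of points whose home is unmarked.

A dictionary stores, for each cell in use, its number of marks and its list of residents. We also keep a linked list of the unmarked cells that have a resident. An update touches $O(k\log\Phi)$ cells, which gives the time bounds.

\emph{Guarantee.} If some $b$ marks the home of $a$, then \eqref{eq:embed} gives $\sigma(a,b)<2^j$. Hence $w_t(a)<\max\{1,r_a\}$. Since nonzero distances are at least $1$, this implies $w_t(a)<r_a$.

If the home is unmarked, then every $b\in B_t$ has $\|g(a)-g(b)\|_\infty\ge s_j/(2k+2)$. By \eqref{eq:embed}, $\sigma(a,b)\ge2^{j+1}/(8k(k+1))$. Since $2^{(j+1)y}>r_a$, we get $w_t(a)\ge r_a/K$ for $K=(8k(k+1))^y$.
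\end{proof}

\section{Dynamic Algorithm}

This section proves Theorem~\ref{thm:main}. The algorithm uses three randomized subroutines: \textsc{Estimate}, \textsc{Difference} and \textsc{Alarm}. We first analyze executions in which each of them meets its guarantee. Section~\ref{sec:adaptive} then shows that this happens with high probability against an adaptive adversary.

\subsection{Algorithm description}

\subsubsection{Subroutines}

Every call or instance below uses its own labels and its own filters.

\paragraph{Static estimates.} Given the sets $A_t,B_t$, a step $\theta$ and labels, we compute the rounding $\rho_t$ of $w_t$ as follows. Build a filter with thresholds $r_a=u_a\theta$. For each reported point $a$, compute $w_t(a)$ by scanning $B_t$. Set all other coordinates of $\rho_t$ to zero. We use this computation in two ways.

\begin{itemize}
\item $\textsc{Estimate}(t)$ returns $0$ if $A_t\subseteq B_t$. Otherwise, let $\eta=\epsilon/48$. For $\theta=n\Phi,n\Phi/2,n\Phi/4,\dots$, compute $X=\theta\|\rho_t\|_1$. Return $X$ as soon as $X\ge\lambda\theta/\eta^2$ or $\theta\le\eta^2/(2\lambda)$. This is a variant of the algorithm of~\cite{BIJSW}.
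\item $\textsc{Difference}(s,t,R,\xi)$ takes the sets at two times $s$ and $t$. It computes $\rho_s$ and $\rho_t$ with the same labels and step $\theta=\xi^2/(4\lambda R)$, and returns $\theta(\|\rho_t\|_1-\|\rho_s\|_1)$.
\end{itemize}

\paragraph{Alarms.} An $\textsc{Alarm}(F,R)$, where $0<R\le F$, is started at some time $s$ and receives the later updates. It sets
\[
\theta=\frac{R}{32\lambda},\qquad M=\frac{6KF}{\theta}+\lambda=\Ot(F/R),
\]
and runs a filter with thresholds $u_a\theta$. A point keeps its label if it is deleted and reinserted.

The alarm \emph{tracks} every point that its filter has reported so far. For a tracked point $a$, it keeps the values $\dist(a,b)$, $b\in B$, in a search tree. The tree is built by a scan of $B$ when $a$ is first reported, and is updated whenever $B$ changes. At each time $t\ge s$ the alarm does the following.
\begin{enumerate}
\item It lists $S_t$ and starts tracking the new points. If the number of tracked points would exceed $M$, it stops immediately and \emph{rings}.
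\item Otherwise it computes $\rho_t$ from the trees of the points in $S_t$, setting all other coordinates to zero. It rings if $\theta\|\rho_t-\rho_s\|_1\ge R/2$, where $\rho_s$ was stored at the start.
\end{enumerate}
An alarm that has rung does no further work. In the unlikely event that it rings at time $s$, the ring is delivered at the next update.

\subsubsection{Handling an Update}

Let $L=\lceil\log_2(1/\epsilon)\rceil$. The algorithm keeps a scale $F>0$, which determines
\[
R_\ell=2^{-\ell-2}F\quad(0\le\ell\le L),\qquad\xi=\frac{\epsilon F}{16L}.
\]
Note that $\xi\le R_L\le\epsilon F/4$. Each level $\ell\in\{0,\dots,L\}$ stores a time $s_\ell$, a copy of the two sets at that time, an estimate $h_\ell$ of $f_{s_\ell}$, and an $\textsc{Alarm}(F,R_\ell)$ started at time $s_\ell$.

Preprocessing consists of the call $\textsc{Reset}(0)$ at time $0$. Each update is applied to the current sets and passed to all $L+1$ alarms. If any of them rings, we call $\textsc{Reset}(\ell)$ for the smallest level $\ell$ that rang.

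\begin{algorithm}[H]
\caption{$\textsc{Reset}(\ell)$ at time $t$}
\begin{algorithmic}[1]
\If{$\ell=0$}
  \State $h\gets\textsc{Estimate}(t)$
  \State $F\gets h$ if $h>0$, and $F\gets1$ otherwise
\Else
  \State $h\gets h_{\ell-1}+\textsc{Difference}(s_{\ell-1},t,R_{\ell-1},\xi)$
\EndIf
\For{$i=\ell,\dots,L$}
  \State $s_i\gets t$; \ $h_i\gets h$; \ store a copy of $(A_t,B_t)$ on level $i$
  \State replace the alarm on level $i$ by a new $\textsc{Alarm}(F,R_i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Answering Queries}

The current estimate is the stored number $h_L$. It is output after every update and can be read in constant time.

\subsection{Correctness Analysis}

Claims~\ref{cl:static} and~\ref{cl:alarm} below state the guarantees of the subroutines. Call a subroutine instance \emph{faulty} if the numerical hypotheses of its claim hold when it starts, but a conclusion of the claim fails while it is in use. Our goal in this section is the following lemma.

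\begin{lemma}\label{lem:correct}
Suppose that no instance is faulty. Then every instance is started with its hypotheses satisfied. Moreover, after each time $t$ has been processed, $f_t\le2F$ and $|h_L-f_t|\le\epsilon f_t$.
\end{lemma}

\begin{claim}\label{cl:static}
For fixed inputs, the following hold with high probability.
\begin{enumerate}
\item[(i)] $\textsc{Estimate}(t)$ takes $\Ot(dn/\epsilon^2)$ time and returns $f_t$ with error at most $\epsilon f_t/16$.
\item[(ii)] If $\|w_t-w_s\|_1\le R$ and $\xi\le R$, then $\textsc{Difference}(s,t,R,\xi)$ returns $f_t-f_s$ with error at most $\xi$. It takes $\Ot\big(dn(1+(f_s+f_t)R/\xi^2)\big)$ time.
\end{enumerate}
\end{claim}

\begin{proof}
By Lemma~\ref{lem:filter}, the rounding $\rho_t$ is computed exactly, and every reported point has $u_a\theta\le Kw_t(a)$. By Lemma~\ref{lem:round}(ii), applied to $Kw_t$, there are at most $2Kf_t/\theta+\lambda$ such points. So one rounding takes $\Ot(dn(1+f_t/\theta))$ time.

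(i) The case $f_t=0$ is detected exactly, so assume $f_t\ge1$. By Lemma~\ref{lem:round}(i) and a union bound over the $O(\log n)$ possible steps, each step tried satisfies $|X-f_t|\le\eta f_t+\lambda\theta/\eta$. If $\theta\le\eta^2f_t/(2\lambda)$, this gives $X\ge f_t/2\ge\lambda\theta/\eta^2$. Consequently every step tried is at least $\eta^2f_t/(4\lambda)$, which proves the time bound. It also follows that $X\ge\lambda\theta/\eta^2$ at termination. Then $|X-f_t|\le\eta(f_t+X)$, and so
\[
|X-f_t|\le\frac{2\eta}{1-\eta}f_t\le3\eta f_t=\frac{\epsilon f_t}{16}.
\]

(ii) Apply Lemma~\ref{lem:round}(i) with $\eta=\xi/(2R)$. The error is at most $\eta R+\lambda\theta/\eta=\xi$. The time bound follows from the choice of $\theta$.
\end{proof}

The next claim says that an alarm rings neither too late nor too early.

\begin{claim}\label{cl:alarm}
Fix an update sequence, and start an $\textsc{Alarm}(F,R)$ at a time $s$ with $f_s\le2F$. With high probability, the following hold at every time $t\ge s$, up to and including its first ring.
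\begin{enumerate}
\item[(i)] If the alarm does not ring at time $t$, then $\|w_t-w_s\|_1\le R$.
\item[(ii)] If it rings at time $t$, then $\Lambda(s,t)\ge R/4$.
\end{enumerate}
\end{claim}

\begin{proof}
Assume that the filter is correct at all times, so that Step~2 computes the true rounding. Write $x_t=\|w_t-w_s\|_1$ and $Y_t=\theta\|\rho_t-\rho_s\|_1$. Lemma~\ref{lem:round}(i) with $\eta=1/4$, together with a union bound over $t$, gives
\[
|Y_t-x_t|\le x_t/4+R/8\qquad\text{for all }t.
\]
If $Y_t<R/2$, then $x_t<5R/6$. This proves (i). If $Y_t\ge R/2$, then $\Lambda(s,t)\ge x_t\ge3R/10$. This proves (ii) for a ring in Step~2.

For Step~1, let $t^*$ be the last time with $\Lambda(s,t^*)\le F$, and put $e(a)=\max_{s\le\tau\le t^*}w_\tau(a)$. This vector is determined by the fixed sequence, and
\[
\|e\|_1\le f_s+\Lambda(s,t^*)\le3F.
\]
Every point reported up to time $t^*$ satisfies $u_a\theta\le Ke(a)$. By Lemma~\ref{lem:round}(ii), applied to $Ke$, at most $M$ points do so. Hence a ring in Step~1 can occur only at a time $t>t^*$, when $\Lambda(s,t)>F\ge R/4$.
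\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
We show by induction that, after time $t$ has been processed, every level $\ell$ satisfies
\begin{equation}\label{eq:inv}
\|w_t-w_{s_\ell}\|_1\le R_\ell
\qquad\text{and}\qquad
|h_\ell-f_{s_\ell}|\le\frac{\epsilon f_{s_0}}{16}+\ell\xi.
\end{equation}
By Claim~\ref{cl:static}(i), either $f_{s_0}=0$ and $F=1$, or $\frac{16}{17}F\le f_{s_0}\le\frac{16}{15}F$. In both cases, the first inequality of \eqref{eq:inv} for level $0$ implies $f_t\le2F$.

If $\textsc{Reset}(0)$ is called at time $t$, then \eqref{eq:inv} follows from Claim~\ref{cl:static}(i), and the new alarms start with $f_t\le2F$. If no alarm rings, then \eqref{eq:inv} is preserved by Claim~\ref{cl:alarm}(i).

Now suppose that $\textsc{Reset}(\ell)$ is called with $\ell\ge1$. The alarms on levels below $\ell$ did not ring, so \eqref{eq:inv} still holds for those levels. In particular $f_t\le2F$, as the new alarms require, and $\|w_t-w_{s_{\ell-1}}\|_1\le R_{\ell-1}$, as \textsc{Difference} requires. By Claim~\ref{cl:static}(ii), the error of $h$ exceeds that of $h_{\ell-1}$ by at most $\xi$. This gives \eqref{eq:inv} for levels $\ell,\dots,L$ and completes the induction.

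If $f_{s_0}>0$, then \eqref{eq:inv} gives $f_t\ge\frac{16}{17}F-\frac14F\ge\frac23F$, and
\[
|h_L-f_t|\le\frac{\epsilon f_{s_0}}{16}+L\xi+R_L
\le\Big(\frac1{15}+\frac1{16}+\frac14\Big)\epsilon F\le\epsilon f_t.
\]
If $f_{s_0}=0$, then $f_\tau\le R_0=1/4$ for all $s_0\le\tau\le t$, so all these values are zero. Hence $\Lambda(s_0,t)=0$. By Claim~\ref{cl:alarm}(ii), no alarm has rung since the reset at time $s_0$, and so $h_L=0=f_t$.
\end{proof}

\subsection{Running time}

\begin{lemma}\label{lem:time}
If no instance is faulty, the total time is $\Ot(dT/\epsilon+dn(1+V)/\epsilon^2)$.
\end{lemma}

\begin{proof}
An alarm on level $i$ tracks at most $M=\Ot(2^i)$ points. Over its lifetime it spends $\Ot(dn2^i)$ time on building its filter and its trees. We charge this to the call of \textsc{Reset} that created it. Apart from this, it spends $\Ot(d2^i)$ time per update. Since $2^L<2/\epsilon$, the latter costs sum to $\Ot(dT/\epsilon)$ over all levels and updates.

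A call $\textsc{Reset}(\ell)$ is charged $\Ot(dn/\epsilon)$ for its copies and alarms. Computing $h$ takes $\Ot(dn(1+2^{-\ell}/\epsilon^2))$ time, by Claim~\ref{cl:static} and because, for $\ell\ge1$, both $f_{s_{\ell-1}}$ and $f_t$ are at most $2F$. Since $2^{-\ell}>\epsilon/2$, the total charge is $\Ot(dn2^{-\ell}/\epsilon^2)$.

Apart from preprocessing, $\textsc{Reset}(\ell)$ is called at time $t$ only if the alarm on level $\ell$ rings. By Claim~\ref{cl:alarm}(ii) and Lemma~\ref{lem:move}, the interval $(s_\ell,t]$ then has variability at least $R_\ell/(13F)=2^{-\ell}/52$. For a fixed $\ell$ these intervals are disjoint, since the call sets $s_\ell$ to $t$. So there are at most $52\cdot2^\ell V$ such calls, and together they cost $\Ot(dnV/\epsilon^2)$. Summing over the $L+1$ levels and adding the initial call proves the lemma.
\end{proof}

\subsection{A High-Probability Guarantee Against Adaptive Adversaries}\label{sec:adaptive}

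\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:correct} and~\ref{lem:time}, it suffices to show that with high probability no instance is faulty. We may fix the adversary's random choices. Assign an independent random string to each possible instance: one for the static call at each time, and one for the alarm started at each time on each level. There are $\poly(n)$ strings. Consider one of them, and fix all the others.

The fixed strings determine whether the corresponding instance is created, and with which input. If it is a static call, Claim~\ref{cl:static} therefore applies directly.

If it is an alarm, consider the modified execution in which this alarm never rings. The update sequence of that execution does not depend on the alarm's string, so Claim~\ref{cl:alarm} applies to that sequence. An alarm influences the outputs only by ringing. Hence the real sequence agrees with the modified one up to and including the update at which the alarm first rings or is discarded. These are the only times at which it can be faulty.

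In both cases the instance is faulty with probability at most $n^{-C}$, for a constant $C$ of our choice. A union bound over the strings completes the proof.
\end{proof}

Even in a faulty execution, each update takes $\poly(n)$ time. So for a random update sequence, the bound of Theorem~\ref{thm:main} also holds in expectation, with $\E[V]$ in place of $V$.

\section{Update Sequences of Low Variability}\label{sec:var}

We now prove the bounds on $V$ behind the three applications in the introduction. In the two random models, we assume that every possible order keeps $B$ nonempty and both sizes at most $n$.

\begin{theorem}\label{thm:var}
The following hold for arbitrary point sets.
\begin{enumerate}
\item[(i)] Suppose that every update is an insertion into $A$ or a deletion from $B$, or that every update is a deletion from $A$ or an insertion into $B$. Then $T\le2n$ and $V=O(\log n)$.
\item[(ii)] Let $B$ be a window of $m$ consecutive points in a uniformly random ordering of a set of at least $2m$ points. Let $A$ be static, or a window of at least $m$ points in an independent uniformly random ordering of any set. A window advances by inserting its next point and then deleting its oldest one, on a schedule fixed in advance. Then $\E[V]=O(T\log n/m)$.
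\item[(iii)] Fix the current sets and a batch of updates in which no point is updated twice in the same set. If the batch is applied in uniformly random order, then its expected variability is $O(\log^2n)$.
\end{enumerate}
\end{theorem}

In (iii), each batch may depend on everything that happened before it. The main step is the following lemma, whose second part is an $\epsilon$-net argument in the style of~\cite{HW}. The \emph{relative change} between two values $f,f'$ is $|f-f'|/\max\{f,f'\}$, with $0/0=0$.

\begin{lemma}\label{lem:step}
Fix a set $Y$ of $N\ge1$ points.
\begin{enumerate}
\item[(i)] Fix $B\neq\emptyset$ and a set $A'$ disjoint from $Y$, and let $a$ be uniform in $Y$. Removing $a$ from $A'\cup Y$ causes an expected relative change of at most $1/N$ in $\CH(A'\cup Y,B)$.
\item[(ii)] Fix $A$ with $|A|\le n$, a set $B'$, and $1\le k<N$. Let $H$ be a uniform $k$-subset of $Y$, and let $b$ be uniform in $Y\setminus H$. Adding $b$ to $B'\cup H$ causes an expected relative change in $\CH(A,B'\cup H)$ of at most
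\[
(1+\ln n)\Big(\frac1k+\frac1{N-k}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The relative change is the share of $a$ in the sum, and these shares add up to at most $1$.

(ii) For $a\in A$, let $Z_a$ be the number of points of $Y$ that are strictly closer to $a$ than every point of $H$. Let $Z=\max_aZ_a$. If $Z_a\ge j$, then $H$ avoids the $j$ points of $Y$ nearest to $a$, with ties broken in any fixed way. This has probability at most $(1-j/N)^k\le e^{-jk/N}$. Therefore
\[
\E[Z]=\sum_{j\ge1}\Pr[Z\ge j]\le\int_0^\infty\min\{1,ne^{-xk/N}\}\,dx=\frac Nk(1+\ln n).
\]
Now condition on $H$. The relative change is at most the total share, in $\CH(A,B'\cup H)$, of the terms that decrease. Each term decreases with probability at most $Z/(N-k)$. So the expected relative change is at most $\E[Z]/(N-k)$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
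(i) Each set changes in one direction only, so $T\le2n$. The sequence $f_t$ is monotone and takes values in $\{0\}\cup[1,n\Phi]$. At most one step goes between zero and a positive value. Every step between positive values has $v_t\le|\ln(f_t/f_{t-1})|$, and these terms telescope. Hence $V\le1+\ln(n\Phi)$.

(ii) Consider an update to $B$, and condition on the ordering used for $A$. For both an insertion and a deletion, the smaller of the two versions of $B$ is a uniform $m$-subset of its dataset, and the updated point is uniform in the complement. Lemma~\ref{lem:step}(ii) gives $\E[v_t]\le2(1+\ln n)/m$.

For an update to $A$, condition on $B$ and on the larger version of $A$ as an unordered set. The updated point is uniform in that set, so Lemma~\ref{lem:step}(i) gives $\E[v_t]\le1/m$.

(iii) Consider one of the four kinds of update, and let $Y$ be the set of the $N$ points that undergo it in the batch. Condition on the positions of all updates of the other three kinds. The order of $Y$ in the remaining positions is still uniform.

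Suppose that these are updates to $B$. For each $0\le k<N$, one of them goes between a state in which $k$ points of $Y$ are in $B$ and a state in which $k+1$ are. At this update, the conditioning determines $A$ and $B\setminus Y$. The $k$ points form a uniform subset of $Y$, and the updated point is uniform among the rest. We bound the step with $k=0$ by $1$ and use Lemma~\ref{lem:step}(ii) for the others. The expected total is at most
\[
1+(1+\ln n)\sum_{k=1}^{N-1}\Big(\frac1k+\frac1{N-k}\Big)=O(\log^2n).
\]
If these are updates to $A$, then the updated point is uniform among the points of $Y$ in the larger version of $A$. Lemma~\ref{lem:step}(i) bounds the expected total by $\sum_{k=1}^N1/k=O(\log n)$.
\end{proof}

\appendix

\section{Conditional Lower Bounds}\label{app:lower}

We use the following theorem, in the additive form that its proof establishes. The reduction in~\cite{Rub} is deterministic, so it applies equally to randomized algorithms.

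\begin{theorem}[{Rubinstein~\cite[Theorem 4.1 and its proof]{Rub}}]\label{thm:rub}
Assume SETH for randomized algorithms. For every $\delta'>0$ there is a constant $\eta>0$ such that no bounded-error algorithm solves the following problem in $O(N^{2-\delta'})$ time. The input consists of sets $P,Q\subseteq\{0,1\}^D$, with $\max\{|P|,|Q|\}=N$ and $D=O(\log N)$, and integers $r\ge0$ and $G\ge\eta D$ with $r+G\le D$. The task is to distinguish the \emph{close} case, where some $q\in Q$ and $x\in P$ have $\|q-x\|_1\le r$, from the \emph{far} case, where all such pairs have $\|q-x\|_1\ge r+G$.
\end{theorem}

On binary vectors, $\dist$ is the Hamming distance raised to the power $z/p\ge1/2$. We repeat each simulation below $O(\log N)$ times and take majorities, so that all its decisions are correct with high probability.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take an instance of Theorem~\ref{thm:rub} with $\delta'=\delta/2$. We will hide a point of $A$ by placing a copy of it in $B$. First we separate the points of $Q$, so that these copies do not affect one another.

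Let $m=100D$, and note that $D\ge\log_2N$. Give each $q\in Q$ a tag $\tau_q\in\{0,1\}^{8m}$, made of $m$ independent, uniformly random standard basis vectors of $\mathbb{R}^8$. Two tags agree in more than $m/4$ blocks with probability at most $e^{-m/24}\le N^{-5}$. So with probability at least $1-N^{-3}$, any two tags are at Hamming distance at least $3m/2$. Put $\hat q=(q,\tau_q)$ for $q\in Q$, and $\hat x=(x,0)$ for $x\in P$. Then, for $q'\neq q$ in $Q$,
\[
\|\hat q-\hat x\|_1=m+\|q-x\|_1\le m+D<\|\hat q-\hat q'\|_1.
\]

Let $\hat P,\hat Q$ be the images of $P,Q$. Say that a state \emph{isolates} $q$ if $A\setminus B=\{\hat q\}$ and $\hat P\subseteq B\subseteq\hat P\cup\hat Q$. In such a state,
\[
\CH(A,B)=\Big(m+\min_{x\in P}\|q-x\|_1\Big)^{z/p}.
\]
We have $(m+r+G)/(m+r)\ge1+\eta/101$. So for a small enough constant $\epsilon=\epsilon(\eta)$, a $(1+\epsilon)$-approximation tells whether $q$ is within $r$ of $P$ or at least $r+G$ away from it.

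Let $n=3N$, and split $Q$ into $O(N/k)$ groups of size at most $k=\lceil N^\gamma\rceil$. Each row of the following table isolates all the points $q$ of a group $Q'$ in turn. The estimate is read between the two updates.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
regime & initial $(A,B)$ & first update & second update\\
\midrule
$A$ fully dynamic, $B$ static & $(\emptyset,\hat P)$ & insert $\hat q$ into $A$ & delete $\hat q$ from $A$\\
$A$ static, $B$ fully dynamic & $(\hat Q',\hat P\cup\hat Q')$ & delete $\hat q$ from $B$ & insert $\hat q$ into $B$\\
both insertion-only & $(\emptyset,\hat P)$ & insert $\hat q$ into $A$ & insert $\hat q$ into $B$\\
both deletion-only & $(\hat Q',\hat P\cup\hat Q')$ & delete $\hat q$ from $B$ & delete $\hat q$ from $A$\\
\bottomrule
\end{tabular}
\end{center}

Each of the nine non-monotone regimes permits one of these four sequences. For large $N$, each sequence has $V\le T\le2k\le2n^\gamma$. An algorithm with total time $O(n^{1+\gamma-\delta})$ would process all the groups in time
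\[
\Ot\big(N^{1-\gamma}\,(N+N^{1+\gamma-\delta})\big)=\Ot(N^{2-\delta}),
\]
where we used $\gamma\ge\delta$. This contradicts Theorem~\ref{thm:rub}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Use the first row of the table, and append a zero coordinate to every point. Create $\Delta-1$ dummy points, whose last coordinates are $2m+1,\dots,2m+\Delta-1$ and whose other coordinates are zero. A dummy point is never a nearest neighbor of any $\hat q$.

Put each of the at most $2k$ original updates in its own batch. Fill the odd batches with the insertions of all the dummy points into $B$, and the even batches with their deletions. There are $O(k\Delta)=O(n)$ updates, and for large $N$ both sets have size at most $n$. The Chamfer distance at the end of a batch is the same as in the original sequence, whatever the order within the batch. Since $n^{2-\delta}/\Delta\le n^{1+\gamma-\delta}$, we solve the closest pair instance in expected time $\Ot(N^{2-\delta})$. Markov's inequality turns this into a contradiction with Theorem~\ref{thm:rub}.
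\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Take an instance of Theorem~\ref{thm:rub} with $\delta'=\delta/(4C)$. Write $\bar q$ for the bitwise complement of $q$. For $q\in Q$ and $x\in P$, define points of $\{0,1\}^{5D}$ by
\[
\tilde q=(q,\bar q,0^{D},0^{2D}),\qquad
\tilde x=(x,\bar x,1^{D},0^{2D}),\qquad
o=(0^{3D},1^{2(r+G)},0^{2D-2(r+G)}).
\]
Then $\|\tilde q-\tilde x\|_1=D+2\|q-x\|_1$ and $\|\tilde q-o\|_1=D+2(r+G)$.

Let $n=\lceil N^{1/(2C)}\rceil$, and split $Q$ into $O(N/n)$ groups of size at most $n$. For each group, let $A$ consist of its points $\tilde q$, and start with $B=\{o\}$. For each $x\in P$ in turn, insert $\tilde x$ into $B$ and then delete it. This makes $T\le2N=\poly(n)$ updates.

In the far case the Chamfer distance never changes, so $V=0$. In the close case, for some group, some insertion multiplies one of the at most $n$ equal terms by a factor of at most $(1-2\eta/3)^{1/2}$, and increases none. The sum then drops by an $\Omega(1/n)$ fraction of its known initial value. Accuracy $\epsilon=\Theta(1/n)$ detects this.

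We run the assumed algorithm, and stop it if it exceeds its time bound for $V=0$. We answer ``close'' if it is stopped or detects a drop. The time per group is $\Ot(Nn^{1-\delta}+n^{2C})=\Ot(Nn^{1-\delta})$. The total is $\Ot(N^2n^{-\delta})=\Ot(N^{2-\delta/(2C)})$, which contradicts Theorem~\ref{thm:rub}.
\end{proof}

\end{document}
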